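# Vaccination order in a rate-controlled epidemic: the fastest campaign and the cheapest one

Claude

*Autonomous unpublished manuscript*

**Abstract.** While restrictions hold new infections at a fixed rate $\lambda$, vaccines do not change how many people are infected each day, only who they are. We ask in which order $\xi$ doses per day should then be given, in the risk-stratified model of Galante, Ravazzi, Garetto and Leonardi, started at its operating point. Suppose that one dose protects fully and nobody refuses it. If $\xi\ge\lambda/2$, herd immunity is reached soonest by selecting the most social individuals and vaccinating them in *increasing* order of contact rate. This is the reverse of the Most Social First (MSF) order, and the constant $1/2$ is sharp. For all $\xi$ and $\lambda$, MSF is slower than the optimum by at most the factor $(\xi+2\lambda)/(\xi+\lambda)$, which is also sharp. Nevertheless, MSF with rate control minimizes every convex increasing cost of restrictions, on every horizon, among all joint restriction and vaccination policies that respect the cap $\lambda$. With vaccine refusal and all-or-nothing vaccine failure, this last result persists under an explicit condition.

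## I. Introduction

COVID-19 vaccines were distributed while restrictions were still being adjusted to the epidemic curve. Galante, Ravazzi, Garetto and Leonardi [1] model this situation in a population stratified by contact rate and mortality. One of their feedback rules, Rate Control, holds new infections at a prescribed level. They use simulation to compare two vaccination orders under it, Most Social First and Most Vulnerable First.

We ask which order brings a rate-controlled epidemic to herd immunity first. MSF is the obvious candidate, since each of its doses lowers the reproduction number as much as possible. However, the daily infections also remove susceptibles, and the vaccination order decides where they fall. Protecting the most social people first diverts infections to people whose immunity matters little. This effect can reverse the optimal order.

### A. Modeling epidemic spread

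The model of [1] is a multi-group SIR model with proportionate mixing. In such models, the depletion of all classes is described by one variable, the cumulative force of infection. We use this classical device, which underlies Sellke's construction [2] and has a counterpart in edge-based network models [3].

### B. Control via restrictions

Miclo, Spiro and Weibull [4] consider a homogeneous population without vaccines and a cost linear in the reduction of transmission. They prove that prevalence should be allowed to reach its cap and then be held there. For a stratified population, [1, Proposition 1 and Corollary 1] show that a constant reproduction number minimizes convex costs, provided the numbers of susceptibles do not change. Restrictions and vaccination priorities are optimized together, numerically, in [5] and [6].

### C. Control via vaccination

Targeting highly connected individuals is a standard principle for allocating a fixed stock [7]. Its limits are examined in [8] and [9], and a marginal version for ongoing epidemics is proposed in [10].

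For campaigns that run during an epidemic, Penn and Donnelly prove that maximal effort is optimal [11], and find priorities when the supply or the vulnerable group is small [12]. Moschen and Aronna establish a bang-bang structure in a metapopulation model [13]. Work on minimum-time vaccination, such as [14] and [15], studies when the control switches. We know of no earlier exact solution for the order of vaccination when supply is limited, infection depletes the classes, and restrictions act in feedback.

### D. Main contribution

We say that protection is *complete* if one dose immunizes and everyone accepts it. All results concern policies that keep new infections at or below $\lambda$, starting from the operating point of Rate Control.

1. With complete protection and $\xi\ge\lambda/2$, a reversed MSF campaign minimizes the time to herd immunity (Theorem 2). The constant $1/2$ cannot be lowered (Proposition 1).
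2. With complete protection, the worst-case ratio between the time taken by MSF and the optimal time is exactly $(\xi+2\lambda)/(\xi+\lambda)$ (Theorem 3).
3. With complete protection, and more generally under Assumption 1, MSF with Rate Control minimizes all convex increasing economic costs at once (Theorem 4).

These results hold for any number of classes and account exactly for the depletion of susceptibles.

### E. Outline of the paper

Sections II and III introduce the model and the policies. Section IV treats the time to herd immunity, and Section V the economic and social costs. The examples proving sharpness are in the Appendix.

## II. Base model

There are $K$ classes, with contact rates $0<r_1<\dots<r_K$. Classes of [1] that differ only in mortality are merged. Class $k$ has $S_k$ susceptibles, of whom $P_k$ can still be protected by vaccination. Let $\tilde I=\sum_k r_kI_k$ count infected contacts. With restriction level $\rho$ and vaccination rates $v_k$, the dynamics are

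$$
\begin{aligned}
\dot S_k&=-r_kFS_k-v_k, & \dot P_k&=-r_kFP_k-v_k,\\
\dot{\tilde I}&=F\sum_k r_k^2S_k-\gamma\tilde I, & F&=\beta\tilde I/\rho .
\end{aligned}\tag{1}
$$

Initially $S_k=n_k$ and $P_k=m_k$, with $0<m_k\le n_k$. Complete protection means $m=n$.

We choose the unit of population so that $\beta=\gamma$, and write

$$S=\sum_k S_k,\qquad W=\sum_k r_kS_k,\qquad \mathcal R=\sum_k r_k^2S_k .$$

The rate of new infections is $FW$, and $\mathcal R$ is the reproduction number without restrictions. We assume $\mathcal R(0)>1$. The *time to herd immunity* is the first time at which $\mathcal R\le1$.

**Remark 1 (Refusal and vaccine failure).** In [1], a dose immunizes with probability $\mathsf{VE}$ and otherwise leaves susceptibility unchanged. If the second dose adds no protection, that model is (1). Here $P_k$ is $\mathsf{VE}$ times the number of willing unvaccinated susceptibles, and $v_k$ counts successful doses. We do not cover second doses that add protection, or waning immunity.

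## III. Epidemic control

### A. Policies

Fix a cap $\lambda>0$ and a vaccination capacity $\xi>0$, and put $\kappa=\xi/\lambda$. A measurable policy $(\rho,v)$ is *admissible* if

$$\rho\ge1,\qquad v_k\ge0,\qquad P_k\ge0,\qquad \sum_k v_k\le\xi,\qquad FW\le\lambda .$$

In terms of $X=\gamma\tilde I/\lambda$, the equation for $\tilde I$ and the cap read

$$\dot X=\gamma(\mathcal R/\rho-1)X,\qquad \rho\ge WX. \tag{2}$$

As in the vaccination experiments of [1], we start at the operating point $X(0)=\mathcal R(0)/W(0)$. There the level $\rho=\mathcal R(0)$ produces exactly $\lambda$ infections per unit time.

**Rate Control.** Set $\rho=\max\{1,WX\}$.

**MSF Policy.** Vaccinate at rate $\xi$ the highest class with $P_k>0$.

### B. Schedules

Define the *exposure* $\Theta(t)=\int_0^tF$ and the *list* $a(t)$, with $a_k(t)=\int_0^t e^{r_k\Theta}v_k$. The list counts the people whose turn has come, including those who were infected earlier and used no dose. Then

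$$S_k=(n_k-a_k)e^{-r_k\Theta},\qquad a\in\mathcal A:=\prod_k[0,m_k].$$

Thus $S$, $W$ and $\mathcal R$ are functions of $(a,\theta)$, nonincreasing in every argument. We call $a$ a *top list* if $a_i>0$ implies $a_j=m_j$ for all $j>i$. Top lists are totally ordered componentwise.

Given labels $h_1,\dots,h_K$, their mean among the newly infected is

$$\bar h(a,\theta)=\frac1W\sum_k h_kr_kS_k .$$

In particular $\bar r=\mathcal R/W$. The derivative $\partial_\theta\bar h$ is minus the covariance of $h$ and $r$ under these weights. Hence

$$\partial_\theta\bar h\le0\quad\text{if } h_1\le\dots\le h_K. \tag{3}$$

A *schedule* is a pair $(a,\Theta)$ of nondecreasing absolutely continuous functions starting from zero, with $a\in\mathcal A$ and

$$W\dot\Theta\le\lambda,\qquad \sum_k e^{-r_k\Theta}\dot a_k\le\xi .$$

It is *tight* if the first inequality is an equality, and *full* if both are. Every admissible policy generates a schedule. Every schedule satisfies

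$$S(t)\ge\ell(t):=S(0)-(\xi+\lambda)t, \tag{4}$$

with equality if it is full.

A star denotes the tight schedule that vaccinates in MSF order. It exists until the time $t_\infty$ at which $S^*$ tends to zero, and it is full as long as $a^*\ne m$. Let $q^*(t)$ be the contact rate of the class it serves, with $q^*=0$ once $a^*=m$.

**Lemma 1 (MSF has the largest exposure).** *Let $(a,\Theta)$ be a schedule on $[0,T]$, with $T<t_\infty$.*

*(i) We have $\Theta\le\Theta^*$.*

*(ii) There is a tight schedule $(a,\hat\Theta)$ on $[0,T]$ with $\hat\Theta\ge\Theta$.*

*Proof.* (i) At any fixed exposure, $a^*(t)$ minimizes $W-q^*S=\sum_k(r_k-q^*)S_k$ over $\mathcal A$. Also $q^*(S-S^*)\ge0$ by (4). Therefore

$$W\ge W^*-r_K^2S(0)\,|\Theta-\Theta^*| .$$

Since $W^*$ is bounded away from zero on $[0,T]$, there is a constant $C$ such that $\dot\Theta-\dot\Theta^*\le C(\Theta-\Theta^*)$ whenever $\Theta-\Theta^*$ is small and positive. Gronwall's inequality gives the claim.

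(ii) Solve $\dot{\hat\Theta}=\lambda/W(a(t),\hat\Theta)$ from zero. Scalar comparison gives $\hat\Theta\ge\Theta$. So $(a,\hat\Theta)$ uses doses no faster than $(a,\Theta)$, and is a schedule. By (i), $\hat\Theta$ is bounded. Moreover $W\ge W(m,\Theta^*(T))>0$ if $m\neq n$, and $W\ge r_1\ell(T)>0$ if $m=n$. Hence the solution extends to $T$. ∎

A tight schedule need not come from a policy, because it may require $\rho<1$. The next lemma excludes this in the cases we need.

**Lemma 2 (Realization).** *For a tight schedule on $[0,T]$, let $X$ solve*

$$\dot X=\gamma(\bar r-X),\qquad X(0)=\bar r(0). \tag{5}$$

*Rate Control generates this schedule as long as $WX\ge1$. This holds on all of $[0,T]$ if $\mathcal R(T)\ge1$ and $\bar r(t)\ge\bar r(T)$ for $t\le T$. The last condition is automatic if $m=n$ and $a(T)$ is a top list.*

*Proof.* With $\rho=WX$, equation (2) becomes (5) and $FW=\lambda$. If $\bar r\ge\bar r(T)$, then $X\ge\bar r(T)$, so $WX\ge W(T)\bar r(T)=\mathcal R(T)$.

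For the last claim, replacing $a(T)$ by $a(t)$ only adds people who are at least as social as every remaining susceptible. Together with (3), this gives $\bar r(a(t),\Theta(t))\ge\bar r(a(T),\Theta(t))\ge\bar r(T)$. ∎

## IV. Minimizing the time to herd immunity

### A. Ascending schedules

The *ascending schedule* of a list $a\ne n$ is the full schedule that serves classes $1,2,\dots,K$ in turn, each until its entry reaches $a_k$. While class $k$ is served,

$$\frac{d\Theta}{da_k}=\frac{e^{-r_k\Theta}}{\kappa W}. \tag{6}$$

Let $\Theta^\uparrow(a)$ be the final exposure, taken to be $+\infty$ if (6) blows up. By smooth dependence of solutions on parameters, $\Theta^\uparrow$ is continuous with values in $[0,\infty]$, and $C^1$ where finite. It is finite if $a_1<n_1$, since then $e^{r_k\Theta}W\ge r_1(n_1-a_1)$.

**Lemma 3 (Ascending order has the smallest exposure).** *Let $a\ne n$.*

*(i) A tight schedule ending at $(a,\theta)$ has $\theta\ge\Theta^\uparrow(a)$. For the MSF schedule the inequality is strict if $a$ has at least two positive entries.*

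*(ii) Suppose $\Theta:=\Theta^\uparrow(a)$ is finite. Let $q(\theta)$ be the contact rate that the ascending schedule serves at exposure $\theta$, and put*

$$E_r(\theta)=\exp\Big(-\int_\theta^\Theta[(1+\kappa)q-r]\Big),\qquad G(r)=1-(1+\kappa)\int_0^\Theta(q-r)_+E_r\,d\theta .$$

*Then*

$$\frac{\partial\Theta^\uparrow}{\partial a_k}=\frac{e^{-r_k\Theta}\,G(r_k)}{\kappa\,W(a,\Theta)}. \tag{7}$$

*(iii) For $r>0$ we have $0<G(r)\le1$. If $\kappa\ge1/2$, then $r^2/(\kappa+G(r))$ is strictly increasing in $r$.*

*Proof.* Let $q$ be as in (ii); it is defined on $[0,\Theta^\uparrow(a))$ whether or not this interval is bounded. For a list $a'$, set

$$B_{a'}(\theta)=\sum_k e^{-r_k\theta}\big[(r_k-q)n_k+(q-r_k)_+a'_k\big].$$

Take a tight schedule whose list stays below $a'$, and parametrize it by exposure. Since $W-qS=\sum_k(r_k-q)S_k$, it satisfies

$$\frac{dS}{d\theta}\ \ge\ -(1+\kappa)W\ \ge\ -(1+\kappa)(qS+B_{a'}). \tag{8}$$

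For $a'=a$, both inequalities are equalities along the ascending schedule of $a$.

(i) By (8), the given schedule has at least as many susceptibles as the ascending one at equal exposure. If $\theta<\Theta^\uparrow(a)$, the ascending schedule has not completed $a$ at exposure $\theta$. It then has more than $S(a,\theta)$ susceptibles, a contradiction.

For MSF with two positive entries, the second inequality in (8) is strict at small positive exposure, because MSF serves class $K$ while $q<r_K$. This also excludes $\theta=\Theta^\uparrow(a)$.

(ii) By continuity we may take $a$ in the interior of $\mathcal A$. Extend $q$ by $r_K$ beyond $\Theta$, and define

$$\Psi(a',\theta')=E_0(\theta')S(a',\theta')+(1+\kappa)\int_0^{\theta'}E_0B_{a'}\,d\theta .$$

Integrating (8) along the ascending schedule of $a'$ gives $\Psi(a',\Theta^\uparrow(a'))\ge E_0(0)S(0)$, with equality at $a'=a$. So the gradient of the left side vanishes at $a$. At the point $(a,\Theta)$ we have $qS+B_a=W$, and hence

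$$\partial_{\theta'}\Psi=\kappa W,\qquad \partial_{a'_k}\Psi=-e^{-r_k\Theta}G(r_k).$$

This proves (7).

(iii) Since $q$ is nondecreasing, $\{q>r\}$ is an interval with endpoints $\theta_r$ and $\Theta$, possibly empty. Let $J=\int_{\theta_r}^\Theta E_r$. Integrating $E_r'=[(1+\kappa)q-r]E_r$ over this interval gives

$$G(r)=E_r(\theta_r)+\kappa rJ>\kappa rJ\ge0 .$$

Clearly $G\le1$. The function $G$ is locally Lipschitz, and almost everywhere

$$G'(r)=(1+\kappa)\int_{\theta_r}^\Theta\big[1-(q-r)(\Theta-\theta)\big]E_r\,d\theta\le(1+\kappa)J .$$

Therefore $\kappa rG'<(1+\kappa)G\le\kappa+G$. For $\kappa\ge1/2$ this gives $rG'/(\kappa+G)<2$, which is the claim. ∎

We record two ways of changing the end point of a schedule. Put $b=\sum_k r_k^3S_k/W$.

First, vary one entry $a_k$ together with $\theta$, keeping $S$ constant. Then $a_k$ and $\theta$ move in opposite directions, and

$$d\mathcal R=(r_k^2-b)\,W\,d\theta . \tag{9}$$

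Second, vary $a$ along the surface $\theta=\Theta^\uparrow(a)$. By (7),

$$\frac{\partial S}{\partial a_k}=-e^{-r_k\theta}\,\frac{\kappa+G(r_k)}{\kappa},\qquad \frac{\partial\mathcal R}{\partial a_k}=\iota_k\frac{\partial S}{\partial a_k}, \tag{10}$$

where

$$\iota_k=\frac{\kappa r_k^2+b\,G(r_k)}{\kappa+G(r_k)}=b+\frac{\kappa(r_k^2-b)}{\kappa+G(r_k)}>0 .$$

### B. The fastest campaign

We first minimize $\mathcal R$ at a fixed date. The following statement allows refusal and vaccine failure. It concerns schedules, so it bounds all admissible policies, and the bound is attained by a policy whenever Lemma 2 applies.

**Theorem 1 (Lowest reproduction number at a given date).** *Let $\xi\ge\lambda/2$ and $0<T<t_\infty$. The minimum of $\mathcal R(T)$ over all schedules is attained either by MSF or by a full schedule of the following form. It completes a top list at time $T$, serving part of the list from the top down and then the rest from the bottom up.*

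*If $m=n$, the minimum is attained by the ascending schedule of a top list.*

*Proof.* Consider

$$\mathcal F=\{(a,\theta):\ a\in\mathcal A,\ \ S(a,\theta)\ge\ell(T),\ \ \Theta^\uparrow(a)\le\theta\le\Theta^*(T)\}.$$

Here $a$ stays away from $n$, because either $m\ne n$ or $\ell(T)>0$. So $\mathcal F$ is compact. By (4) and Lemmas 1(i) and 3(i), it contains the end point of every tight schedule on $[0,T]$. By Lemma 1(ii), $\min_{\mathcal F}\mathcal R$ is then a lower bound for all schedules. Among the minimizers, choose $(a,\theta)$ with the least $\theta$.

*Case 1: $\theta=\Theta^*(T)$.* At time $T$,

$$0\ge\mathcal R-\mathcal R^*=\sum_k\big(r_k^2-q^{*2}\big)(S_k-S_k^*)+q^{*2}(S-S^*).$$

Every term on the right is nonnegative, so all vanish. Hence $a=a^*(T)$, and MSF attains the minimum.

*Case 2: $\theta<\Theta^*(T)$.* Then $S(a,\theta)=\ell(T)$, since otherwise we could raise $\theta$. We claim that $a$ is a top list. If not, there are $i<j$ with $a_i>0$ and $a_j<m_j$. In each of the following situations, a small move stays in $\mathcal F$ and lowers $\mathcal R$.

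- If $\theta>\Theta^\uparrow(a)$, lower $a_i$ and raise $a_j$, keeping $S$ and $\theta$ fixed.
- If $\theta=\Theta^\uparrow(a)$ and $r_i^2<b$, lower $a_i$ and raise $\theta$, keeping $S$ fixed. The move is feasible by (7) and lowers $\mathcal R$ by (9).
- If $\theta=\Theta^\uparrow(a)$ and $r_i^2\ge b$, note that
$$\frac{r^2-b}{\kappa+G(r)}=\Big(1-\frac b{r^2}\Big)\frac{r^2}{\kappa+G(r)}$$
is strictly increasing for $r\ge r_i$, by Lemma 3(iii). Thus $\iota_j>\iota_i$. Lower $a_i$ and raise $a_j$ along the surface $\theta=\Theta^\uparrow(a)$, keeping $S$ fixed. This lowers $\mathcal R$ by (10).

So $a$ is a top list. It strictly exceeds $a^*(T)$, because $a\le a^*(T)$ would give $S(a,\theta)>S^*(T)\ge\ell(T)$. In particular, MSF is full on $[0,T]$.

For $0\le x\le\sum_k a_k$, consider the full schedule that serves an amount $x$ of the list from the top down, and the rest from the bottom up. By (6), its final exposure is a continuous function of $x$ with values in $[0,\infty]$. This exposure is $\Theta^\uparrow(a)\le\theta$ at $x=0$, and at least $\Theta^*(T)>\theta$ at the other end. For some $x$ it equals $\theta$. That schedule ends at time $T$, because it is full and $S(a,\theta)=\ell(T)$.

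*Complete protection.* If $m=n$, then in both cases $a$ is a top list and $S(a,\theta)=\ell(T)$. Let $j$ be the highest class with $a_j<n_j$. Then $b\le r_j^2$, strictly if $j\ge2$. Suppose $\theta>\Theta^\uparrow(a)$. Raising $a_j$ and lowering $\theta$ at constant $S$ stays in $\mathcal F$ and, by (9), does not increase $\mathcal R$. This contradicts the choice of $(a,\theta)$. Hence $\theta=\Theta^\uparrow(a)$. ∎

Now let $m=n$. By (10), both $S(a,\Theta^\uparrow(a))$ and $\mathcal R(a,\Theta^\uparrow(a))$ decrease strictly along the top lists, and they tend to zero as $a\to n$. So there is a unique top list $a^\circ$ with

$$\mathcal R(a^\circ,\Theta^\uparrow(a^\circ))=1 .$$

It can be found by bisection on one scalar.

**Reversed MSF Policy.** Apply Rate Control, and vaccinate the list $a^\circ$ at rate $\xi$ in increasing order of contact rate.

By Lemma 2, this policy generates the ascending schedule of $a^\circ$. Let $t^\circ$ be the time at which that schedule ends. By the same lemma, MSF with Rate Control generates the starred schedule until herd immunity.

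**Theorem 2 (Fastest campaign).** *Let $m=n$ and $\xi\ge\lambda/2$. Reversed MSF minimizes the time to herd immunity among all admissible policies. It is strictly faster than MSF with Rate Control if $a^\circ$ involves at least two classes and leaves susceptibles in at least two classes.*

*Proof.* Let $T<t^\circ$. By Theorem 1, the least value of $\mathcal R(T)$ comes from the ascending schedule of a top list. That schedule ends with $\ell(T)>\ell(t^\circ)$ susceptibles, so its list is smaller than $a^\circ$ and $\mathcal R(T)>1$. This proves optimality.

For strictness take $T=t^\circ$, so that $\min_{\mathcal F}\mathcal R=1$. Both schedules have $\ell(T)$ susceptibles, and $\Theta^*(T)\ge\Theta^\uparrow(a^\circ)$ by Lemma 1. Hence $a^*(T)\le a^\circ$. Equal exposures would force $a^*(T)=a^\circ$, which the strict part of Lemma 3(i) excludes. Thus

$$\Theta^*(T)>\Theta^\uparrow(a^\circ)\ge\Theta^\uparrow(a^*(T)).$$

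The last move in the proof of Theorem 1 therefore applies at the end point of MSF, with $j\ge2$. It strictly lowers $\mathcal R$ within $\mathcal F$, so $\mathcal R^*(T)>1$. ∎

**Proposition 1 (The constant $1/2$ is sharp).** *Whenever $\xi<\lambda/2$, there is a population with three classes and $m=n$ in which an admissible policy reaches herd immunity strictly before Reversed MSF.*

The proof is in the Appendix.

### C. The delay of MSF

**Theorem 3 (Worst-case delay).** *Let $m=n$, let $\xi,\lambda>0$ be arbitrary, and put*

$$c=\frac{\xi+2\lambda}{\xi+\lambda}.$$

*If an admissible policy reaches herd immunity at time $T$, then MSF with Rate Control reaches it by time $cT$. For each $\xi$ and $\lambda$, no smaller constant works for all populations.*

*Proof.* Since $\mathcal R^*$ falls below $1$ before $t_\infty$, we may assume $cT<t_\infty$. Let $(a,\theta)$ be the state of the given policy at time $T$. Let $a'$ be the top list with $S(a',\theta)=S(a,\theta)$. Then $\mathcal R(a',\theta)\le\mathcal R(a,\theta)\le1$, and

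$$\sum_k a_k'e^{-r_k\theta}=\sum_k a_ke^{-r_k\theta}\le\xi T .$$

By Lemma 1, MSF reaches exposure $\theta$ at some time $t_1\le T$. If $a^*(t_1)\ge a'$, we are done.

Otherwise, the number of susceptibles on the list $a'$ who still await their turn is $y=S^*(t_1)-S(a',\theta)\le\xi T$. By (4), $\ell(t_1)\ge\ell(T)+y$, so $t_1\le T-y/(\xi+\lambda)$. MSF completes $a'$ within a further time $y/\xi$, and then $\mathcal R^*\le1$. Finally,

$$T-\frac y{\xi+\lambda}+\frac y\xi=T+\frac{\lambda y}{\xi(\xi+\lambda)}\le cT .$$

Sharpness is proved in the Appendix. ∎

**Remark 2 (Size of the effect).** The reference campaign of [1] gives about 241,000 first doses per day. With complete protection, $c\approx1.016$ at $\lambda=4{,}000$ and $c\approx1.33$ at $\lambda=120{,}000$, two of the caps used there. Reversal can therefore save a substantial share of the time only when infections are comparable in number to doses.

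## V. Minimizing the economic cost

Let $\mathfrak C$ be convex and nondecreasing on $[1,\infty)$, with $\mathfrak C(1)=0$. As in [1], the economic cost is $\int_0^{t_{\max}}\mathfrak C(\rho)\,dt$.

We use two elementary facts. The first is the integration by parts behind weak majorization [16].

**(F1)** If $\int_0^s g\ge0$ for all $s\le t$, and $w\ge0$ is bounded and nonincreasing, then $\int_0^t wg\ge0$.

**(F2)** If $\Theta\le\hat\Theta$ are exposures and $\Phi(s,\theta)\ge0$ is nonincreasing in $s$, then

$$\int_0^t\Phi(s,\Theta)\,d\Theta\le\int_0^t\Phi(s,\hat\Theta)\,d\hat\Theta .$$

To see (F2), integrate over $\theta$. The larger exposure covers a longer interval and reaches each level no later.

### A. Who is infected under MSF

**Lemma 4.** *Let $h_1\le\dots\le h_K$ and $t<t_\infty$. Suppose that at each time $s<t$, MSF serves a class $f(s)$ with $h_{f(s)}\ge\bar h(a^*(s),0)$. Then $\bar h^*$ is nonincreasing on $[0,t]$, and every tight schedule satisfies*

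$$\int_0^t\min_{u\le s}\bar h(u)\,ds\ \ge\ \int_0^t\bar h^*(s)\,ds .$$

*The hypothesis always holds if $m=n$.*

*Proof.* Define

$$\Phi(s,\theta)=\max_{a\in\mathcal A}\sum_k(h_{f(s)}-h_k)\,r_kS_k(a,\theta).$$

The maximum is attained at $a^*(s)$. The function $\Phi$ is nonincreasing in $s$, because $f$ is. It is nonnegative by the hypothesis and (3). For a tight schedule and $u\le s$,

$$
\begin{aligned}
\bar h(u)\ \ge\ \bar h(a(u),\Theta(s))\ &\ge\ h_{f(s)}-\frac{\Phi(s,\Theta(s))}{W(a(u),\Theta(s))}\\
&\ge\ h_{f(s)}-\frac1\lambda\,\Phi(s,\Theta(s))\,\dot\Theta(s).
\end{aligned}
$$

For MSF the last expression equals $\bar h^*(s)$, so $\bar h^*$ is nonincreasing. For any tight schedule, minimize over $u$, integrate in $s$, and apply (F2) with Lemma 1(i).

If $m=n$, the list $a^*(s)$ leaves no susceptibles above class $f(s)$, which gives the hypothesis. ∎

### B. The cheapest policy

Let $X^*$ solve (5) along the MSF schedule, and put $\rho^*=W^*X^*$. Let $t_e$ be the first time at which $\rho^*=1$. We have $t_e<t_\infty$, because $X^*\le r_K$ and $W^*\to0$. By Lemma 2, MSF with Rate Control follows the starred schedule on $[0,t_e]$.

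**Assumption 1.** For all $t<\min\{t_{\max},t_e\}$, we have $q^*(t)\ge\bar r(a^*(t),0)$.

In words, the class being served is at least as social as the contact-weighted average of the initial susceptibles not yet on the list. This always holds with complete protection. With refusal or vaccine failure, it can limit the horizon.

**Theorem 4 (Cheapest policy).** *Under Assumption 1, and in particular for every horizon when $m=n$, MSF with Rate Control minimizes $\int_0^{t_{\max}}\mathfrak C(\rho)\,dt$ among all admissible policies. This holds for all $\xi,\lambda,\gamma>0$ and every convex nondecreasing $\mathfrak C$.*

*Proof.* Put $t_1=\min\{t_{\max},t_e\}$.

*Step 1: the MSF trajectory.* By Lemma 4, $\bar r^*$ is nonincreasing on $[0,t_1]$. By (5), $X^*\ge\bar r^*$ and $X^*$ is nonincreasing. Hence $\rho^*$ is nonincreasing and $\rho^*\ge\mathcal R^*$.

If $t_1=t_e$, it follows that $\mathcal R^*(t_e)\le1$. By (2), $WX$ is then nonincreasing after $t_e$, so Rate Control keeps $\rho=1$ at no cost. It suffices to compare costs on $[0,t_1]$.

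*Step 2: the competitor.* Take an admissible policy, with its functions $\rho$ and $X$. We may assume that $\rho$ is integrable on $[0,t_1]$, since otherwise its cost is infinite or $\mathfrak C\equiv0$.

From now on, $W$, $\mathcal R$ and $\bar r$ refer to the tight version of its schedule given by Lemma 1(ii). Tightening can only lower $W$ and $\mathcal R$. Put $z=\rho/W$ and $\underline r(t)=\min_{u\le t}\bar r(u)$. Then (2) gives

$$z\ge X,\qquad \dot X\ge\gamma(\underline r/z-1)X .$$

*Step 3: extra restrictions do not pay.* Let $\dot Y=\gamma(\underline r-Y)$ with $Y(0)=X(0)$. Since $\underline r$ is nonincreasing, $Y\ge\underline r$. Put $\eta=\log(X/Y)$ and $\zeta=\log(z/Y)$. Then $\zeta\ge\eta$ and

$$\dot\eta\ \ge\ \gamma\frac{\underline r}{Y}\,(e^{-\zeta}-1)\ \ge\ -\gamma\frac{\underline r}{Y}\,\zeta .$$

Consider $V=Y\max\{0,-\eta\}/\gamma$. Where $\eta<0$,

$$\dot V\le(Y-\underline r)\eta+\underline r\,\zeta\le Y\zeta .$$

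Almost everywhere on $\{\eta\ge0\}$ we have $\dot V=0\le Y\zeta$. Since $z-Y\ge Y\zeta$ and $V(0)=0$,

$$\int_0^t z\ \ge\ \int_0^tY\qquad(t\le t_1). \tag{11}$$

*Step 4: comparison with MSF.* Lemma 4 and (F1) give

$$\int_0^t(Y-X^*)=\int_0^t\big(1-e^{-\gamma(t-s)}\big)\big(\underline r(s)-\bar r^*(s)\big)\,ds\ \ge\ 0. \tag{12}$$

Lemma 1(i) says that $\int_0^t(1/W^*-1/W)\ge0$. Applying (F1) with weight $\rho^*$ gives

$$\int_0^tX^*=\int_0^t\frac{\rho^*}{W^*}\ \ge\ \int_0^t\frac{\rho^*}{W}. \tag{13}$$

By (11)–(13), $\int_0^t(\rho-\rho^*)/W\ge0$ for all $t\le t_1$. Now (F1) with weight $W$ yields

$$\int_0^t\rho\ \ge\ \int_0^t\rho^*\qquad(t\le t_1).$$

Finally, $\mathfrak C(\rho)-\mathfrak C(\rho^*)\ge\mathfrak C'_+(\rho^*)(\rho-\rho^*)$, where $\mathfrak C'_+$ is the right derivative. The weight $\mathfrak C'_+(\rho^*)$ is nonnegative and nonincreasing in time, so (F1) completes the proof. ∎

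When susceptibles change slowly compared with the infectious period, the natural approximation is $\rho=\max\{1,\mathcal R\}$. For the resulting cost, Assumption 1 is not needed.

**Proposition 2 (Arbitrary refusal and vaccine failure).** *For any $m$ and $t<t_\infty$, the MSF schedule minimizes $\int_0^t\mathcal R$ and $\int_0^t\mathfrak C(\max\{1,\mathcal R\})$ among all schedules.*

*Proof.* By Lemma 1(ii), consider a tight competitor. Put $U=\mathcal R-\mathcal R(m,\Theta)$, which is nonnegative and nonincreasing in time, and define

$$\Phi(s,\theta)=\mathcal R(m,\theta)+\max_{a\in\mathcal A}\big[q^*(s)W(a,\theta)-\mathcal R(a,\theta)\big].$$

This function is nonincreasing in $s$, and taking $a=m$ shows that it is nonnegative. We have $U\dot\Theta\ge\lambda q^*-\Phi(s,\Theta)\dot\Theta$, with equality for MSF. By (F2) and then (F1),

$$\int_0^tU\,d\Theta\ \ge\ \int_0^tU^*\,d\Theta^*\ \ge\ \int_0^tU^*\,d\Theta .$$

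Applying (F1) with weight $W$ gives $\int_0^tU\ge\int_0^tU^*$. Since $\mathcal R(m,\Theta)\ge\mathcal R(m,\Theta^*)$, the first claim follows. The second follows by convexity, as in Theorem 4. ∎

This explains how Theorems 2 and 4 fit together. MSF minimizes the integral of $\mathcal R$ up to every date. Another order can have a lower $\mathcal R$ at a chosen date, but its late advantage never outweighs its earlier deficit.

### C. The social cost

Suppose that class $k$ has a fixed death probability $p_k$. The number of deaths caused by the infections that occur up to time $t$ is $D(t)=\int_0^t\sum_kp_kr_kS_k\,d\Theta$.

**Proposition 3 (Deaths during restrictions).** *Let $m=n$ and $p_1\ge\dots\ge p_K$. At every time $t\le t_e$, MSF with Rate Control maximizes $D(t)$ among all admissible policies, including those that vaccinate nobody.*

*Proof.* By (F2), tightening a schedule does not lower $D(t)$. A tight schedule has $D(t)=\lambda\int_0^t\bar p$. Apply Lemma 4 with $h_k=-p_k$. ∎

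This comparison is at a fixed cap and stops when MSF lifts restrictions. It does not rank the final death tolls.

## VI. Conclusions

With complete protection and $\xi\ge\lambda/2$, the fastest campaign and the cheapest one both select the most social individuals, but they serve them in opposite orders. At a fixed cap, the economic advantage of MSF seen in the simulations of [1] is, under Assumption 1, an exact optimality property. It does not depend on how mortality is distributed.

Several cases remain open. We have not determined the fastest campaign when $\xi<\lambda/2$, or the exact cheapest policy when Assumption 1 fails. Our proofs also use the counting bound (4), in which a dose and an infection each remove one susceptible. A cap on hospital admissions weights infections by severity and would need a different argument.

## Appendix: Additional proofs

### A. Proof of Proposition 1

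Let $\kappa<1/2$. Choose $\delta\in(0,1)$ so small that

$$(1-\delta)^2(1+\delta/\kappa)>1 .$$

Take $r=(\varepsilon,\,1-\delta,\,1)$ with $\varepsilon$ small, and prescribe the final susceptibles $(1/\varepsilon,\varepsilon,\varepsilon)$. A full schedule serving class 3 satisfies

$$dS_k/d\theta=-r_kS_k-\kappa W\,\mathbf 1_{\{k=3\}} .$$

Integrating this linear system backward over an exposure $\Theta$ gives a positive initial population. Multiply it by a constant so that the final value of $\mathcal R$ is $1$. The schedule is then that of Reversed MSF, with $a^\circ=(0,0,a_3)$.

At its end, $b=O(\varepsilon)$, $G(r_3)=1$, and

$$G(r_2)=1-(1+\kappa)\,\delta\int_0^\Theta e^{-(\kappa+\delta)s}\,ds .$$

As $\Theta\to\infty$, we get $\kappa+G(r_2)\to\kappa(1+\kappa)/(\kappa+\delta)$. Letting also $\varepsilon\to0$,

$$\iota_2/\iota_3\ \longrightarrow\ (1-\delta)^2(1+\delta/\kappa)>1 .$$

Fix $\varepsilon$ and $\Theta$ with $\iota_2>\iota_3$. Raise $a_2$ slightly and lower $a_3$, so that the ascending schedule still ends with $\mathcal R=1$. By (10), it ends with more susceptibles. Since it is full, it ends earlier.

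It remains to realize this schedule. In the unperturbed schedule $\bar r$ decreases strictly. In the perturbed one, $\bar r$ stays near $\bar r(0)$ during the short first phase and decreases while class 3 is served. So $\bar r$ is smallest at the end, and Lemma 2 applies. ∎

### B. Sharpness in Theorem 3

For large $L$, take

$$r=(L^{-3},\,L,\,L^5),\qquad n=m=(L^6,\,\xi,\,\lambda).$$

On $[0,3]$, every schedule has $S_1=L^6-O(1)$. Hence $W\ge L^3/2$ and $\Theta=O(L^{-3})$, so class 2 suffers only $O(L^{-2})$ infections. Also $r_1^2S_1=1-O(L^{-6})$, so herd immunity in this interval requires $S_2=O(L^{-8})$.

MSF needs time at least $\lambda/(\xi+\lambda)$ to empty class 3, and then time $1-o(1)$ for class 2. Its time to herd immunity is therefore at least $c-o(1)$.

Now consider the ascending schedule of the top list $(0,n_2,n_3)$. It empties class 2 by time $1$. While $S_3\ge1/L$, class 1 receives at most a share $1/L$ of the infections, so $S_2+S_3$ falls at rate at least $(\xi+\lambda)(1-1/L)$. Thus $S_3<1/L$ by time $1/(1-1/L)$, and the schedule ends by time $1+O(1/L)$ with $\mathcal R<1$.

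The list $a^\circ$ is therefore smaller than $(0,n_2,n_3)$, and the admissible policy Reversed MSF has $t^\circ\le1+O(1/L)$. The ratio of the two times is at least $c-o(1)$. ∎
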